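\documentclass[reqno,12pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbf R}
\newcommand{\Z}{\mathbf Z}
\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Proper progressions]
{Proper progressions of polynomial size\\ in the Littlewood--Offord problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent identically distributed non-degenerate random variables, and let $q$ be a value of the concentration function of $\sum_j X_ja_j$. Arak's inequalities place most of the weights $a_j$ near a generalized arithmetic progression of size polynomial in $1/q$, which need not be proper. We show that one can have polynomial size and properness together. In particular, if the sum has an atom of mass $q\le1/2$, then all the weights lie in a $2$-proper progression of size at most $q^{-C}$, where $C$ depends only on $\PP(X_1\ne X_2)$. No lower bound for $q$ is required. A version for balls of positive radius holds with constants depending also on the dimension. In contrast, there are progressions of rank $r$ and size at most $3^r$ that lie in no $2$-proper symmetric progression of size less than $(cr)^r$.
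\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to answer a question suggested by a remark of G\"otze and Zaitsev~\cite{GZ23}. Their inverse theorems for the Littlewood--Offord problem are of two kinds. Those of the first kind give proper progressions, at the price of a factor $(cr)^{cr^2}$ in the size, $r$ being the rank. Those of the second kind give progressions of logarithmic rank and polynomial size, which, as the authors point out, may fail to be proper. Can a progression of the second kind be chosen proper without losing its polynomial size? We prove that it can.

For a random vector $Y$ in $\R^d$ with distribution $F$, the concentration function is
$$
Q(F,\tau)=\sup_{x\in\R^d}\PP\big(\|Y-x\|\le\tau/2\big),\qquad \tau\ge0 .
$$
Throughout, $X_1,X_2,\ldots$ are independent identically distributed real random variables, $a=(a_1,\ldots,a_n)\in(\R^d)^n$, and $F_a$ is the distribution of $\sum_{j=1}^nX_ja_j$. Upper bounds for $Q(F_a,\tau)$ go back to Littlewood and Offord and to Erd\H os~\cite{Erd}. The inverse principles of Tao and Vu~\cite{TV09} and Nguyen and Vu~\cite{NV} describe the weights for which $Q(F_a,\tau)$ is large. Results of the same nature had been found by Arak in his work on Kolmogorov's uniform limit theorem, see~\cite{AZ}. They were brought into the Littlewood--Offord problem in \cite{EGZ,GZ18,GZ23}.

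We now fix the notation. The letter $c$ stands for positive absolute constants, not necessarily the same at each occurrence. The relation $A\ll A'$ means $A\le cA'$. We write $\ll_d$ and $c(d)$ when the constant depends on~$d$. The Euclidean norm is $\|\cdot\|$, its unit ball is $B$, and $|x|=\max_i|x_i|$. A point is $\delta$-close to a set if its distance from the set in the norm $|\cdot|$ is at most $\delta$. The orthogonal projection onto a subspace $W$ is $\Pi_W$. Convex bodies are symmetric about the origin, $V^\circ$ is the polar of~$V$, and $\|\cdot\|_D$ is the norm with unit ball~$D$.

A symmetric generalized arithmetic progression (GAP) $P$ of rank $r$ is given by dimensions $L_1,\ldots,L_r>0$ and generators $g_1,\ldots,g_r\in\R^d$. Its image is
$$
\big\{m_1g_1+\cdots+m_rg_r:\ m_i\in\Z,\ |m_i|\le L_i\big\},
$$
and its size is the cardinality of the image. Following~\cite{TV08}, we call $P$ {\it $t$-proper} if the sums $\sum m_ig_i$ with $m_i\in\Z$, $|m_i|\le tL_i$, are all distinct. Proper means $1$-proper. If $P$ is $2$-proper, then every relation $x+y=z+w$ in the image holds for the coordinates $m_i$ as well.

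A convex generalized arithmetic progression (CGAP) is a set $h(V\cap\Z^r)$, where $V\subset\R^r$ is a convex body and $h:\Z^r\to\R^d$ is a homomorphism. We always assume that $V\cap\Z^r$ spans $\R^r$. Then $\|f\|_{V^\circ}\ge1$ for all non-zero $f\in\Z^r$, and by Minkowski's theorem
\begin{equation}\label{Delta}
\Delta(V)=\log\frac{2^r}{\vol V^\circ}\ge0 .
\end{equation}
For $r=0$ the CGAP is $\{0\}$ and $\Delta(V)=0$.

As in~\cite{GZ23}, put $p(z)=\PP(|X_1-X_2|>z)$, and let $H^b$, $b>0$, be the infinitely divisible distribution with characteristic function
$$
\widehat H^b(y)=\exp\Big(-\frac b2\sum_{j=1}^n\big(1-\cos\langle y,a_j\rangle\big)\Big).
$$
It is the distribution of $\sum\zeta_ja_j$, where the $\zeta_j$ are independent symmetrized Poisson variables of variance $b/2$. Since $\widehat H^b>0$, we have $Q(H^b,0)=H^b\{0\}$. The distribution of $X_1$ enters our proofs only through the following lemma from~\cite{EGZ} (see \cite[Lemma~2]{GZ23}).

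\begin{lemma}\label{lred}
If $\varkappa,\tau>0$ and $p=p(\tau/\varkappa)>0$, then $Q(F_a,\tau)\ll_d Q(H^{p},\varkappa)$.
\end{lemma}

\section{Inverse principles with proper progressions}

Our starting point is the following consequence of Arak's results, obtained in~\cite{GZ18} and stated in \cite[Theorem~13]{GZ23}.

\begin{theorem}\label{tGZ}
Let $d=1$, $0<\delta\le\min\{\varkappa,\tau\}$, $q=Q(F_a,\tau)$, $p=p(\tau/\varkappa)>0$, and
\begin{equation}\label{k}
k=|\log q|+\log(\varkappa/\delta)+1 .
\end{equation}
Then all but at most $ck^3/p$ of the weights are $\delta$-close to a set
\begin{equation}\label{cube}
K=\big\{m_1g_1+\cdots+m_rg_r:\ m_i\in\{-1,0,1\}\big\}
\end{equation}
with $r\ll k$.
\end{theorem}

For random signs and $\tau=0$, Tao and Vu~\cite{TV09} observed that all the weights lie in a set \eqref{cube} with $r\le\log_2(1/q)$.

The usual way to make a GAP proper is rank reduction, see Bilu~\cite{Bilu} and Tao and Vu~\cite{TV08}. It multiplies the size by $(cr)^{cr^2}$, so that \eqref{cube} turns into a proper GAP of size $\exp(ck^2\log(2k))$. In \cite[Theorem~7]{GZ23} the GAP is proper and the rank $r$ is a free parameter. The bound for the size given there is $e^{ck}$ only if $r^2\log(2+r)\ll k$, and the number of exceptional weights allowed is then at least $\exp(c\sqrt{k\log k})$ for large~$k$. The theorems of Nguyen and Vu~\cite{NV} give proper GAPs of optimal size, but they assume $q\ge n^{-A}$ and allow at least $n^\varepsilon$ exceptions, with constants depending on $A$ and~$\varepsilon$.

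The main results of this paper are Theorems~\ref{tmain} and~\ref{tatom}.

\begin{theorem}\label{tmain}
Let $d\ge1$, $t\ge2$, $\tau>0$, $0<\delta\le\varkappa$, $q=Q(F_a,\tau)$ and $p=p(\tau/\varkappa)>0$. Define $k$ by \eqref{k}.

$1$. There is a $t$-proper GAP of rank $\ll_d k/p$ and size at most $t^{c(d)k/p}$ such that all the weights $a_1,\ldots,a_n$ are $\delta$-close to its image.

$2$. There is a $t$-proper GAP of rank $\ll_d k$ and size at most $t^{c(d)k}$ such that all but $n'$ of the weights are $\delta$-close to its image, where
$$
n'\ll_d \frac kp\,\min\Big\{k,\ \log\frac2p\Big\}.
$$
\end{theorem}

\begin{theorem}\label{tatom}
Let $t\ge2$, $q=Q(F_a,0)>0$, $p=p(0)>0$ and $k=|\log q|+1$. Then both assertions of Theorem~$\ref{tmain}$ hold with $\delta=0$ and with constants independent of~$d$. The generators can be taken in the group generated by $a_1,\ldots,a_n$.
\end{theorem}

Thus, for random signs and $a\ne0$, all the weights lie in a $2$-proper GAP of size at most $Q(F_a,0)^{-c}$. The second assertion of Theorem~\ref{tmain} is the direct analog of Theorem~\ref{tGZ}. For fixed $t$, the bounds for the rank and for the logarithm of the size have the same order as there, while the GAP is proper and fewer exceptions are needed. On the other hand, its dimensions are no longer equal to~$1$, and we give no bound for its generators. We do not determine the best constant in the exponent, so the sharp bounds of~\cite{NV} are not recovered.

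\begin{remark}\rm
The first assertion of Theorem~\ref{tatom} is optimal up to the constants. Let $\PP(X_1=1)=1-\PP(X_1=0)=\alpha\le1/2$ and $\alpha n\ge1$. If the subset sums of the weights are distinct, then $q=(1-\alpha)^n$, and $k/p$ is of order~$n$. Rationally independent weights require rank~$n$. If $t\ge2$ is an integer and $a_j=t^j$, then the relations $a_{j+1}=ta_j$ hold for the coordinates in any $t$-proper GAP containing the weights. Its size is therefore at least $t^{n-1}$.
\end{remark}

Properness comes from the next theorem, in which there are no random variables.

\begin{theorem}\label{tproper}
Let $t\ge2$. Every CGAP $h(V\cap\Z^r)$ is contained in the image of a $t$-proper GAP with generators in $h(\Z^r)$, of rank $\ll r$ and of size at most
$$
\exp\big(c\,(r\log t+\Delta(V))\big).
$$
\end{theorem}

If $V$ is the convex hull of the coordinate vectors and their negatives, then $\Delta(V)=0$. This gives the following statement.

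\begin{corollary}\label{cor}
For $t\ge2$, any $n$ vectors in $\R^d$ belong to the image of a $t$-proper GAP of rank $\ll n$ and size at most $t^{cn}$.
\end{corollary}

The discrete John theorem on which rank reduction rests has been improved by Berg and Henk~\cite{BH}, van Hintum and Keevash~\cite{HK} and Solunov~\cite{Sol}. In particular, the lattice points of a convex body can be covered by a GAP that is larger by a factor $r^{O(r)}$. One might hope to deduce Theorem~\ref{tmain} by enlarging the set \eqref{cube} with the help of a still better result of this type. The following theorem shows that no general statement about enlarging such sets can suffice. Lower bounds for covering the lattice points of general convex bodies are given in~\cite{Sol}.

\begin{theorem}\label{tlower}
For every $r\ge1$ there is a set $K\subset\R$ of the form \eqref{cube} such that any $2$-proper GAP whose image contains $K$ has size at least $(cr)^r$.
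\end{theorem}

Let us describe the proof of Theorem~\ref{tproper}. The coordinates of the required GAP are integer linear forms $f_i$ on $\Z^r$, and its dimensions are $\|f_i\|_{V^\circ}$. We apply rank reduction only to those relations whose removal costs $O(\log t)$ in $\Delta(V)$. The other relations are kept, and we use more coordinates than the rank requires, in such a way that each remaining relation is large in at least one coordinate. The main step, Lemma~\ref{lsep}, constructs these additional coordinates. Section~\ref{s3} contains auxiliary results, Theorems~\ref{tproper} and~\ref{tlower} are proved in Section~\ref{s4}, and Theorems~\ref{tmain} and~\ref{tatom} in Section~\ref{s5}.

\section{Lattices and convex bodies}\label{s3}

Let $\mathcal N(D,D')$ be the least number of translates of $D'$ covering~$D$. The first assertion below is Pisier's theorem on regular ellipsoids \cite[Chapter~7]{Pis}. The second is the slicing theorem of Klartag and Lehec~\cite{KL}, in its equivalent form for densities.

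\begin{lemma}\label{lconv}
$1$. For every convex body $D\subset\R^l$ there is an ellipsoid $\mathcal E$ such that $\mathcal N(D,u\mathcal E)\le e^{cl/u}$ and $\mathcal N(\mathcal E,uD)\le e^{cl/u}$ for all $u\ge1$.

$2$. An even log-concave probability density on $\R^m$ with identity covariance is bounded by $c^m$.
\end{lemma}

The determinant and the dual $\Lambda^*$ of a lattice $\Lambda$ are taken in its span, and $\det\{0\}=1$. A sublattice $M$ is primitive if $M=\Lambda\cap\spn M$. In this case $\Lambda/M$ is identified with the projection of $\Lambda$ onto $M^\perp$. Put $\rho_s(A)=\sum_{x\in A}e^{-\pi\|x\|^2/s^2}$. For $\Lambda$ of rank $l$ and $x\in\spn\Lambda$, we have the standard relations (see \cite{Ban,RS})
\begin{gather}
\rho_s(\Lambda)=\frac{s^l\rho_{1/s}(\Lambda^*)}{\det\Lambda}\ge\frac{s^l}{\det\Lambda},
\qquad \rho_s\big(\Lambda\cap s\sqrt l\,B\big)\ge\frac12\,\rho_s(\Lambda),\label{g1}\\
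e^{-\pi\|x\|^2/s^2}\rho_s(\Lambda)\le\rho_s(\Lambda+x)\le\rho_s(\Lambda).\label{g2}
\end{gather}
It follows from \eqref{g2} that $\rho_s(\Lambda)\le\rho_s(M)\rho_s(\Lambda/M)$ for primitive~$M$.

A lattice is stable if its determinant is $1$ and all its sublattices have determinant at least~$1$. The dual of a stable lattice is stable. Every lattice has a canonical filtration by primitive sublattices, whose successive quotients are dilates of stable lattices by increasing factors, see \cite[Section~2]{RS}. We call these factors slopes and list them as $\beta_1\le\cdots\le\beta_l$, repeating each according to the rank of its quotient. Any sublattice of rank $i$ has determinant at least $\beta_1\cdots\beta_i$, with equality for the members of the filtration.

We need a form of the reverse Minkowski theorem of Regev and Stephens-Davidowitz~\cite{RS}. We obtain it by inserting Pisier's theorem into their argument. For a more recent approach to such inequalities see Letwin, Reis and Rothvoss~\cite{LRR}.

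\begin{lemma}\label{lRM}
For every lattice $\Lambda$ of rank $l$ and all $s>0$, $u\ge1$,
$$
\rho_s(\Lambda)\le e^{cl/u}\max_{M\subset\Lambda}\frac{s^{\rk M}\,u^{\,l-\rk M}}{\det M},
$$
the maximum being taken over all sublattices.
\end{lemma}

\begin{proof}
Let $\gamma_s$ be the Gaussian measure with density $s^{-l}e^{-\pi\|x\|^2/s^2}$. We first show that a convex body $D\subset\R^l$ of volume $1$ has a volume-preserving linear image $D'$ with
\begin{equation}\label{pos}
\gamma_s(D')\ge e^{-cls},\qquad s>0 .
\end{equation}
Choose $D'$ so that the ellipsoid of Lemma~\ref{lconv} is a ball. Comparison of volumes shows that its radius is at least $c\sqrt l$. Hence $\mathcal N(\varrho B,D')\le\exp(c_1\varrho\sqrt l)$ for all $\varrho>0$, with an absolute constant~$c_1$. (For $\varrho>c\sqrt l$, first cover $\varrho B$ by balls of radius $c\sqrt l$.) Taking $\varrho=s\sqrt l$ and using Anderson's inequality, we get $\gamma_s(D')\ge\frac12e^{-c_1ls}$. For $\varrho=1/(2c_1\sqrt l)$ the covering number equals $1$, so $\varrho B\subset D'$, and Markov's inequality gives $\gamma_s(D')\ge1-c_1ls$. These two bounds imply \eqref{pos}.

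Let $\mathrm{Vor}(\Lambda)$ be the Voronoi cell and $\Phi(\Lambda)=\gamma_s(\mathrm{Vor}(\Lambda))$. We use the following facts from \cite[Sections~2--4]{RS}, which hold for every $s>0$. First, $\rho_s(\Lambda)\Phi(\Lambda)\le1$. Second, $\Phi$ attains its minimum on the compact set of stable lattices of rank~$l$. Third, a lattice on the boundary of this set has a primitive sublattice $M$, $0<\rk M<l$, with $M$ and $\Lambda/M$ stable, and $\Phi(\Lambda)\ge\Phi(M)\Phi(\Lambda/M)$. Fourth, if $\Lambda$ is a local minimum of $\Phi$ among lattices of determinant~$1$, then no volume-preserving linear map increases the Gaussian measure of $\mathrm{Vor}(\Lambda)$. (The last fact uses a result of Bobkov~\cite{Bob}.) By \eqref{pos} and induction on~$l$, all stable lattices satisfy $\Phi(\Lambda)\ge e^{-cls}$, and hence $\rho_s(\Lambda)\le e^{cls}$. Applying this to the dual lattice, we obtain $\rho_u(\Lambda)\le u^le^{cl/u}$ for stable~$\Lambda$.

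For general $\Lambda$, the canonical filtration and the monotonicity of $\rho_s$ in $s$ now give $\rho_s(\Lambda)\le e^{cl/u}\prod_i\max\{s/\beta_i,u\}$. It remains to take for $M$ the member of the filtration formed by the slopes $\beta_i\le s/u$.
\end{proof}

In Lemmas~\ref{lgen}--\ref{lsep}, $D\subset\R^l$ is a convex body, $l\ge1$, and $\Gamma\subset\R^l$ is a lattice of full rank with $\|f\|_D\ge1$ for all $f\in\Gamma\setminus\{0\}$. We write
$$
\Delta=\Delta(\Gamma,D)=\log\frac{2^l\det\Gamma}{\vol D}\ge0 .
$$
A family of non-zero vectors $f_i\in\Gamma$ will be called {\it economical} if it has $\ll l$ members and $\sum_i\log\|f_i\|_D\ll l+\Delta$. These notions do not depend on the Euclidean structure.

\begin{lemma}\label{lgen}
The lattice $\Gamma$ is generated by an economical family.
\end{lemma}

\begin{proof}
Choose the Euclidean structure in which the ellipsoid of Lemma~\ref{lconv} is $\sqrt l\,B$. Then $\vol D\le e^{cl}$, so $\log\det\Gamma\le\Delta+cl$. A translate of $D$ contains at most $3^l$ points of~$\Gamma$. By \eqref{g1}, every sublattice $M$ therefore satisfies $1/\det M\le\rho_1(M)\le2\,|\Gamma\cap\sqrt l\,B|\le e^{cl}$. Consequently, the slopes of $\Gamma$ satisfy
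\begin{equation}\label{slopes}
\sum_{i=1}^l\max\{\log\beta_i,0\}\ll l+\Delta .
\end{equation}

We start with independent vectors $f_1,\ldots,f_l\in\Gamma$ realizing the successive minima $1\le\lambda_1\le\cdots\le\lambda_l$ of~$D$. By Minkowski's second theorem, $\sum\log\lambda_i\le\Delta$, and these vectors generate a sublattice of index at most~$l!$. At most $l^2$ primes divide this index.

Let $\Gamma'$ be generated by the vectors chosen so far, and let $m\le l$ be the least number of generators of $\Gamma/\Gamma'$. Suppose that $m>m_0=4\log_2(2l^2)$. We show how to reduce $m$ by adding one vector. For a prime $\ell$, put $\Gamma_\ell=\Gamma'+\ell\,\Gamma$. Then $m$ is the largest of the dimensions of the spaces $\Gamma/\Gamma_\ell$ over $\Z/\ell\Z$. Consider the primes for which this dimension equals~$m$. It is enough to find a vector outside all the corresponding~$\Gamma_\ell$.

Put $\beta=\beta_{l-\lfloor m/2\rfloor}$, and let $M$ be the member of the canonical filtration formed by the slopes not exceeding~$\beta$. Its corank is at most $m/2$. Hence, with $M_\ell=M\cap\Gamma_\ell$, the space $M/M_\ell$ has dimension at least $m/2$. If $N\subset M_\ell$ has rank $\rk M-i$, then the image of $M\cap\spn N$ in $M/M_\ell$ has dimension at least $m/2-i$. Thus
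$$
\det N\ge2^{m/2-i}\det(M\cap\spn N)\ge2^{m/2}(2\beta)^{-i}\det M .
$$
Take $u=c\,l/m$ with a large constant $c$, and $s=2u\beta$. Lemma~\ref{lRM}, \eqref{g1} and \eqref{g2} show that each coset of $M_\ell$ in $M$ has $\rho_s$-mass at most $2^{m/8-m/2}\rho_s(M)$. The ball $s\sqrt l\,B$ is covered by $2^{m/8}$ translates of $suD$. By \eqref{g1}, the points of $M$ in one of these translates have mass at least $2^{-1-m/8}\rho_s(M)$. Let $f'$ be one of these points. Since $l^22^{-3m/8}<2^{-1-m/8}$, another of them, $f''$, lies in none of the cosets $f'+M_\ell$. We add the vector $f''-f'$, for which
$$
\|f''-f'\|_D\le2su\ll(l/m)^2\beta_{l-\lfloor m/2\rfloor}.
$$
Each value of $m$ occurs at most once, so by \eqref{slopes} the added vectors form an economical family.

Now let $m\le m_0$. The image of $\Gamma\cap\spn\{f_i:\lambda_i\le l\}$ in $\Gamma/\Gamma'$ is generated by at most $m_0$ elements. They have representatives in the parallelepiped spanned by these~$f_i$, hence of norm $\|\cdot\|_D$ at most~$l^2$. For each $i$ with $\lambda_i>l$, choose a vector in the parallelepiped spanned by $f_1,\ldots,f_i$ which generates $\Gamma\cap\spn\{f_1,\ldots,f_i\}$ modulo $\spn\{f_1,\ldots,f_{i-1}\}$. Its norm is at most $l\lambda_i\le\lambda_i^2$. After adding all these vectors we have a generating family. It is economical, because $m_0\log(2l)\ll l$.
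\end{proof}

\section{The construction of proper progressions}\label{s4}

Let $Y$ be uniformly distributed on~$D$. In this section we use the Euclidean structure in which $Y$ has identity covariance. By log-concavity, $\EE\exp(c\,|\langle Y,x\rangle|)\le e$ for $\|x\|\le1$. By the second part of Lemma~\ref{lconv}, for every subspace $W$ of dimension $m\ge1$,
\begin{equation}\label{small}
\PP\big(\|\Pi_W(Y-z)\|\le\varrho\sqrt m\,\big)\le(c\varrho)^m,\qquad z\in\R^l,\quad\varrho>0 .
\end{equation}

The next lemma provides, at each scale, a random lattice vector which is spread out in all directions away from an exceptional subspace. Its point is that the dimensions of these subspaces have a bounded sum. The use of conditionally independent copies is familiar from entropy methods in additive combinatorics, see, for example,~\cite{GGMT}.

\begin{lemma}\label{lrand}
There are absolute constants $\varepsilon,c_2>0$ and $R\ge2$, random vectors $\eta_i$ and subspaces $W_i$, $i=1,2,\ldots$, such that $\sum_i\dim W_i\le\Delta$ and

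$1$. $R^i\eta_i/2\in\Gamma$ and $\|\eta_i\|_D\le4$;

$2$. $\EE\exp(c_2|\langle\eta_i,x\rangle|)\le e$ if $\|x\|\le1$;

$3$. $\PP(|\langle\eta_i,v\rangle|>\varepsilon)\ge1/8$ if $\dist(v,W_i)>1$.
\end{lemma}

\begin{proof}
Let $\varepsilon\le1$ be a small constant and $R=2/\varepsilon$. Take independent copies $Y_0,Y_1,\ldots$ of $Y$, and put $Z_i=\frac12\sum_{j=0}^iR^jY_j$. Let $\overline Z_i$ be the image of $Z_i$ in the torus $\R^l/\Gamma$, and let $h_i\le0$ be its entropy with respect to the Haar probability measure. The interior of $D/2$ is mapped injectively into the torus, so $h_0=-\Delta$. The mutual information of $Y_i$ and $\overline Z_i$ is $N_i=h_i-h_{i-1}\ge0$. Hence $\sum_{i\ge1}N_i\le\Delta$.

Fix $i\ge1$. Given $\overline Z_i$, let $Z'$ have the conditional distribution of $Z_i$ and be conditionally independent of $Y_0,\ldots,Y_i$. Put $\eta_i=2R^{-i}(Z_i-Z')$. Since $Z_i-Z'\in\Gamma$ and $Z'$ has the same distribution as $Z_i$, assertion~1 holds, and assertion~2 follows by convexity. Further, with $\xi=2R^{-i}Z'$,
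$$
Y_i-\xi=\eta_i-\omega,\qquad\omega=\sum_{j<i}R^{j-i}Y_j .
$$
The covariance of $\omega$ is at most $\varepsilon^2$ times the identity. By the data processing inequality, the mutual information of $Y_i$ and $\xi$ is at most~$N_i$.

Let $\mathcal B$ be the set of $v$ with $\PP(|\langle\eta_i,v\rangle|>\varepsilon)<1/8$. We must find a subspace of dimension at most $N_i$ which is within distance $1$ of all points of~$\mathcal B$. Suppose there is none, and put $m=\lfloor N_i\rfloor+1$. Then $m\le l$. By compactness of the Grassmannian, there is a finite set $\mathcal B_0\subset\mathcal B$ such that every subspace of dimension $m-1$ is at distance more than $1$ from some point of~$\mathcal B_0$. Choose $v_1,\ldots,v_m\in\mathcal B_0$ spanning a parallelepiped of maximal volume. Each $v_j$ is then at distance more than $1$ from the span of the others.

Let $S\subset\{1,\ldots,m\}$, $|S|\ge m/2$. Consider the inverse of the Gram matrix of $(v_j)_{j\in S}$. Its diagonal entries are the inverse squared distances of the $v_j$ from the spans of the remaining vectors, so its trace is at most~$|S|$. Therefore $\sum_{j\in S}v_jv_j^T$ has at least $|S|/2$ eigenvalues that are not less than~$1/2$. The corresponding eigenvectors span a subspace $W_S\subset\spn\{v_1,\ldots,v_m\}$ with
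$$
\dim W_S\ge m/4,\qquad\|\Pi_{W_S}x\|^2\le2\sum_{j\in S}\langle x,v_j\rangle^2 .
$$

By Markov's inequality, with probability at least $3/4$ we have $|\langle\eta_i,v_j\rangle|\le\varepsilon$ for at least half of the indices~$j$. Also, with probability at least $3/4$, the projection of $\omega$ onto $\spn\{v_1,\ldots,v_m\}$ has norm at most $2\varepsilon\sqrt m$. So the event
$$
\big\{\|\Pi_{W_S}(Y_i-\xi)\|\le4\varepsilon\sqrt m\ \text{ for some }S\big\}
$$
has probability at least $1/2$. If $Y_i$ and $\xi$ were independent, then by \eqref{small} its probability would be at most $2^m(c\varepsilon)^{m/4}\le e^{-4m}$, provided $\varepsilon$ is small enough. Hence the mutual information of $Y_i$ and $\xi$ is at least $2m-\log2>m>N_i$, a contradiction.
\end{proof}

\begin{lemma}\label{lsep}
Let $\mathcal V\subset\R^l$ contain $0$, and let the distances between its points be at least~$1$. There is an economical family $(f_i)$ such that
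$$
\max_i\frac{|\langle f_i,v\rangle|}{\|f_i\|_D}\ge c_3\qquad\text{for all }v\in\mathcal V\setminus\{0\},
$$
where $c_3>0$ is an absolute constant.
\end{lemma}

\begin{proof}
{\it Choice of scales.} Let $J$ be the least integer with $2^J>l$. For $1\le j\le J$ put $m_j=2^{-j}l\ge1/2$, and let $i(j)$ be the least $i$ such that $\dim W_i\le m_j$ in Lemma~\ref{lrand}. Then $W_{i(J)}=\{0\}$ and
\begin{equation}\label{cost}
\sum_{j}m_j\,i(j)\le\sum_jm_j+\sum_i\ \sum_{j:\,m_j<\dim W_i}m_j\le l+2\Delta .
\end{equation}
Put $U_0=\R^l$ and $U_j=W_{i(j)}+\cdots+W_{i(J)}$. These subspaces decrease to $U_J=\{0\}$, and $\dim U_{j-1}\le4m_j$. Let $x_{[j]}$ be the projection of $x$ onto $U_{j-1}\cap U_j^\perp$, and let $r_j(x)=\dist(x,U_j)$. Thus $0=r_0(x)\le\cdots\le r_J(x)=\|x\|$ and $\|x_{[j]}\|\le r_j(x)$.

{\it Counting.} Let $A\ge4$ be a constant to be fixed below, and put
$$
\Omega_j=\big\{x\in U_{j-1}:\ \|x_{[h]}\|\le A^{h-j}\text{ for all }h\ge j\big\}.
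$$
Let $0<\vartheta\le1$. Cover the ball in which $x_{[h]}$ varies by balls of radius $2^{j-h-2}\vartheta$. This shows that $\Omega_j$ is a union of at most
\begin{equation}\label{cover}
\prod_{h\ge j}\big(1+8(2A)^{h-j}/\vartheta\big)^{4m_h}\le(2/\vartheta)^{c(A)m_j}
\end{equation}
sets of diameter at most~$\vartheta$. For integers $\nu\ge1$, let $\mathcal V_{j,\nu}$ consist of those $v\in\mathcal V$ for which
$$
r_{j-1}(v)\le1/4<r_j(v),\qquad r_h(v)\le2^\nu A^{h-j}\quad\text{for all }h\ge j .
$$
The projections of these points onto $U_{j-1}$ lie in $2^\nu\Omega_j$ and are at least $1/2$ apart. By \eqref{cover},
\begin{equation}\label{count}
|\mathcal V_{j,\nu}|\le\exp\big(c(A)\,\nu\,m_j\big).
\end{equation}

{\it Sampling.} Fix $j$. Take $n_j=\lceil C_0m_j\rceil$ independent copies $\eta_{j,s}$ of $\eta_{i(j)}$, where $C_0\ge1$, and consider the seminorm
$$
\sigma_j(x)=\frac1{n_j}\sum_{s=1}^{n_j}|\langle\eta_{j,s},x\rangle| .
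$$
By assertion 2 of Lemma~\ref{lrand},
\begin{equation}\label{tail}
\PP(\sigma_j(x)>y)\le e^{n_j(1-c_2y)}\le e^{-c_2ym_j/2},\qquad\|x\|\le1,\quad y\ge2/c_2 .
\end{equation}
For $i\le j$, the unit sphere of $U_{i-1}$ has a $1/2$-net of at most $5^{4m_i}$ points, and $m_i=2^{j-i}m_j$. Summing \eqref{tail} over these nets, we find an absolute constant $C_1\ge1$ such that, with probability at least $3/4$,
\begin{equation}\label{e1}
\sigma_j(x)\le C_12^{j-i}\|x\|\qquad\text{for all }i\le j,\ x\in U_{i-1}.
\end{equation}
In the same way, \eqref{count} and \eqref{tail} give $C_2=C_2(A)$ such that, with probability at least $3/4$,
\begin{equation}\label{e2}
\sigma_j(v-\Pi_{U_{i-1}}v)\le C_2\,\nu\,2^{j-i}\qquad\text{for all }i\le j,\ \nu\ge1,\ v\in\mathcal V_{i,\nu}.
\end{equation}
Neither $C_1$ nor $C_2$ depends on~$C_0$. Put $\alpha=\varepsilon/256$ and $\vartheta=\alpha/C_1$. Choose $A$, and then an integer $\nu_0\ge1$, so that
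$$
C_1\sum_{h\ge1}(2/A)^h\le\alpha,\qquad C_2\,\nu\le\alpha\,2^{\nu-1}\quad\text{for }\nu>\nu_0 .
$$
Let $\mathcal T_j$ be the union of $\mathcal V_{j,\nu_0}$ and a $\vartheta$-net in $\{x\in\Omega_j:r_j(x)\ge1/2\}$. By \eqref{cover} and \eqref{count}, we may assume that $|\mathcal T_j|\le e^{cm_j}$. Each $x\in\mathcal T_j$ is at distance more than $1/4$ from $W_{i(j)}$, so $\PP(|\langle\eta_{j,s},x\rangle|>\varepsilon/4)\ge1/8$. By Chernoff's bound, $\PP(\sigma_j(x)<\varepsilon/64)\le e^{-n_j/64}$. Hence, if $C_0$ is a large constant, then with probability at least $3/4$
\begin{equation}\label{e3}
\sigma_j(x)\ge4\alpha\qquad\text{for all }x\in\mathcal T_j .
\end{equation}
For each $j$ we fix a sample satisfying \eqref{e1}--\eqref{e3}.

{\it Separation.} Let $v\in\mathcal V\setminus\{0\}$. We claim that $\sigma_j(v)\ge\alpha$ for some~$j$. Since $\|v\|\ge1$, there is an $i$ with $r_{i-1}(v)\le1/4<r_i(v)$. Let $\nu\ge1$ be minimal with $v\in\mathcal V_{i,\nu}$. If $\nu\le\nu_0$, the claim follows from \eqref{e3}.

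Otherwise, choose $j\ge i$ maximizing $A^{-j}r_j(v)$, and put $\varrho=r_j(v)$. Then
$$
\varrho>2^{\nu-1}A^{j-i}\ge1,\qquad r_h(v)\le\varrho A^{h-j}\quad\text{for all }h\ge i .
$$
Write
$$
v=\Pi_{U_{j-1}}v+\sum_{h=i}^{j-1}v_{[h]}+\big(v-\Pi_{U_{i-1}}v\big).
$$
The vector $x=\varrho^{-1}\Pi_{U_{j-1}}v$ belongs to $\Omega_j$. Since $r_{j-1}(v)\le\max\{1/4,\varrho/A\}\le\varrho/4$, we have $r_j(x)\ge3/4$. By \eqref{e3} and \eqref{e1}, $\sigma_j(x)\ge4\alpha-C_1\vartheta=3\alpha$. By \eqref{e1}, the seminorm of the middle sum is at most $C_1\varrho\sum_{h<j}(2/A)^{j-h}\le\alpha\varrho$. By \eqref{e2}, that of the last term is at most $\alpha2^{\nu-1}2^{j-i}\le\alpha\varrho$. Thus $\sigma_j(v)\ge\alpha\varrho\ge\alpha$, as claimed.

Our family consists of the non-zero vectors among $R^{i(j)}\eta_{j,s}/2$. As $\|\eta_{j,s}\|_D\le4$, the required inequality holds with $c_3=\alpha/4$. The family is economical by \eqref{cost}, since $n_j\ll m_j$.
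\end{proof}

\begin{proof}[Proof of Theorem~$\ref{tproper}$]
We may assume that $h\ne0$. Write $h(x)=(\langle x,h_1\rangle,\ldots,\langle x,h_d\rangle)$ with $h_1,\ldots,h_d\in\R^r$. For a subspace $E\subset\R^r$ spanned by integer vectors and containing $h_1,\ldots,h_d$, put $\Gamma=E\cap\Z^r$ and $D=E\cap V^\circ$. Give $E$ the Euclidean structure associated with $D$ at the beginning of this section. We regard $\Gamma^*$ as the group of linear forms on $E$ that are integral on $\Gamma$, and put
$$
\overline h(v)=(v(h_1),\ldots,v(h_d)),\qquad\Lambda=\{v\in\Gamma^*:\overline h(v)=0\}.
$$
Restriction to $E$ maps $\Z^r$ onto $\Gamma^*$ and turns $h$ into~$\overline h$.

Let $T=3t/c_3$, and start with $E=\R^r$. Suppose that a shortest non-zero vector $v$ of $\Lambda$ has $\|v\|<T$. It is primitive in~$\Gamma^*$. We replace $E$ by $E'=\ker v$. Then $\det(\Gamma\cap E')=\|v\|\det\Gamma$. The ratio $\vol(D\cap E')/\vol D$ is the maximum of a probability density with variance~$1$, so it is at least $1/\sqrt{12}$. Thus $\Delta(\Gamma,D)$ increases by at most $\log(2T)$. After at most $r$ such steps we reach a subspace $E$, of dimension $l\ge1$, for which
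$$
\Delta(\Gamma,D)\le\Delta(V)+r\log(2T)
$$
and all non-zero vectors of $\Lambda$ have norm at least~$T$.

Let $f_1,\ldots,f_N$ be the union of the families given by Lemma~\ref{lgen} and by Lemma~\ref{lsep} with $\mathcal V=T^{-1}\Lambda$. Put $L_i=\|f_i\|_D\ge1$. Then $N\ll r$ and
$$
\prod_{i=1}^N(2L_i+1)\le\exp\big(c\,(r\log t+\Delta(V))\big).
$$
The $f_i$ generate $\Gamma$. Therefore the map $\Psi(v)=(v(f_1),\ldots,v(f_N))$ embeds $\Gamma^*$ into $\Z^N$ as a direct summand. Let $z_1,\ldots,z_{N-l}$ be a basis of a complement. Fix a non-zero $y\in h(\Z^r)$ and a large integer $G$, and define a homomorphism $g:\Z^N\to h(\Z^r)$ by
$$
g(\Psi(v))=\overline h(v),\qquad g(z_i)=G^{\,i}y .
$$
Let $P$ have dimensions $L_i$, and let its generators be the values of $g$ at the coordinate vectors.

If $x\in V\cap\Z^r$ and $v$ is its restriction to $E$, then $|v(f_i)|\le L_i$ and $g(\Psi(v))=h(x)$. So the image of $P$ contains the CGAP.

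Finally, let $m\in\Z^N$, $|m_i|\le2tL_i$ and $g(m)=0$. There are finitely many integer vectors in this box, and for each of them outside $\Psi(\Gamma^*)$ the value of $g$ is a non-constant polynomial in~$G$. For large $G$ we must therefore have $m=\Psi(v)$, and then $v\in\Lambda$. If $v\ne0$, then $|m_i|\ge c_3TL_i=3tL_i$ for some $i$, which is impossible. Hence $m=0$, and $P$ is $t$-proper.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{tlower}$]
We may assume that $r$ is large. Let $s=\lceil24r/\log r\rceil$, and let $w_1,\ldots,w_s$ be independent and uniform on $\{-1,1\}^r$. The number of $f\in\Z^r$ with exactly $m$ non-zero coordinates and $\|f\|_1=\sum_j|f_j|\le r$ equals $2^m\binom rm^2\le(4r/m)^{2m}$. This is at most $(m+1)^{s/4}$, as one sees by treating the cases $m\ge\sqrt r$ and $1\le m<\sqrt r$ separately. By Erd\H os' inequality~\cite{Erd}, such an $f$ is orthogonal to all $w_i$ with probability at most $(m+1)^{-s/2}$. We can therefore fix the $w_i$ so that every non-zero vector of
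$$
\Gamma=\{f\in\Z^r:\ \langle f,w_i\rangle=0,\ i=1,\ldots,s\}
$$
has $\|f\|_1>r$. Let $(g_1,\ldots,g_r)$ be a combination of basis vectors of $\Gamma$ with rationally independent coefficients, and define $K$ by \eqref{cube}. The rational span of the $g_j$ has dimension $\rk\Gamma\ge r-s$.

Suppose that $K$ lies in the image of a $2$-proper GAP with dimensions $L_i$, and let $\varphi_i(x)$ be the $i$-th coordinate of a point $x$ of the image. By $2$-properness and induction on the number of non-zero terms,
$$
\varphi_i\Big(\sum_jm_jg_j\Big)=\sum_jm_j\varphi_i(g_j),\qquad m\in\{-1,0,1\}^r .
$$
Taking $m=w_1,\ldots,w_s$, we see that $f^{(i)}=(\varphi_i(g_1),\ldots,\varphi_i(g_r))\in\Gamma$. Taking for $m$ the signs of the coordinates of $f^{(i)}$, we see that $L_i\ge\|f^{(i)}\|_1$. The $g_j$ lie in the rational span of those generators for which $f^{(i)}\ne0$, so there are at least $r-s$ such indices~$i$. The size is thus at least $(2r)^{r-s}\ge(cr)^r$.
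\end{proof}

\section{Proofs of the inverse principles}\label{s5}

To apply Theorem~\ref{tproper}, we need a CGAP with $r+\Delta(V)\ll k$. The set \eqref{cube} is not suitable, since for the cube $\Delta(V)=\log r!$. The greedy selection in the next proof is modeled on the choice of dissociated weights in~\cite{TV09}. The use of the Brascamp--Lieb inequality follows Ball~\cite{Ball} and Rudelson and Vershynin~\cite{RV}.

\begin{lemma}\label{llift}
Let $0<b\le1$, $k\ge1$ and $H^b\{0\}\ge e^{-k}$. Put $w=\min\{k,\log(2/b)\}$. There is a CGAP $h(V\cap\Z^r)$ with $r+\Delta(V)\ll k$ which contains all but at most $ckw/b$ of the weights. The values of $h$ lie in the group generated by the weights.
\end{lemma}

\begin{proof}
{\it Step $1$: selection of weights.} For $I\subset\{1,\ldots,n\}$, let $\Lambda_I$ be the lattice of those $m\in\Z^I$ for which $\sum m_ja_j=0$. Put
$$
\phi(M)=\log\det M-\rk M,\qquad\mathcal A(I)=|I|+\min_{M\subset\Lambda_I}\phi(M).
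$$
We claim that, for independent random signs $\epsilon_j$ and an absolute constant $c_4>0$,
\begin{equation}\label{signs}
\sup_x\PP\Big(\sum_{j\in I}\epsilon_ja_j=x\Big)\le\exp\big(-c_4(\mathcal A(I)-|I|/4)\big).
\end{equation}
Let $u$ be a large constant and $s=eu$. Take independent integer variables $\xi_j$ with $\PP(\xi_j=m)$ proportional to $e^{-\pi m^2/s^2}$. By Lemma~\ref{lRM} and \eqref{g1},
$$
\PP\Big(\sum_{j\in I}\xi_ja_j=0\Big)\le s^{-|I|}\rho_s(\Lambda_I)\le e^{|I|/4-\mathcal A(I)} .
$$
Poisson summation and \eqref{g2} give $\EE e^{2\pi iy\xi_j}\ge e^{-\pi s^2y^2}\ge|\cos\pi y|^{s^2}$ for $|y|\le1/2$. The left side of \eqref{signs} is at most $\int\prod_{j\in I}|\cos\pi\theta(a_j)|\,d\theta$. Here $\theta$ runs over the homomorphisms into $\R/\Z$ of the group generated by the weights, and $d\theta$ is the Haar probability measure. Fourier inversion and Jensen's inequality now give \eqref{signs} with $c_4=s^{-2}$.

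Call $j\notin I$ {\it free} for $I$ if $\mathcal A(I\cup\{j\})\ge\mathcal A(I)+1/2$. Put $N=\lceil4(k+2)/c_4\rceil$ and $N'=4(N+k+2)$. There is a set $I$ with $|I|<N$ for which fewer than $N'/b$ indices are free.

Indeed, suppose not. Represent $H^b$ as the distribution of a sum of weights with independent random signs, where each index arrives according to its own Poisson process of rate $b/2$ on $[0,1]$. Starting from $I=\emptyset$, add an arriving index to $I$ whenever it is free, and stop when $|I|=N$. Until then, additions occur at rate at least $N'/2$. So the probability that $|I|<N$ at time~$1$ is at most $\exp(N-(1-e^{-1})N'/2)\le e^{-k-2}$. If $|I|=N$, then $\mathcal A(I)\ge N/2$, and by \eqref{signs} the conditional probability, given the arrivals, that the sum vanishes is at most $e^{-k-2}$. This contradicts $H^b\{0\}\ge e^{-k}$.

Fix such a set $I$, and let $J$ be the set of indices outside $I$ that are not free.

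{\it Step $2$: short representatives.} Let $M_1\subset\Lambda_I$ minimize $\log\det M-2\rk M$. It is primitive in $\Z^I$, and $\det M_1\le e^{2|I|}$. Let $\phi_0$ be the minimum of $\phi$ over the sublattices of~$\Lambda_I$. For $M\subset\Lambda_I$, the standard inequality
$$
\det(M\cap M_1)\det(M+M_1)\le\det M\det M_1
$$
and the choice of $M_1$ yield
\begin{equation}\label{near}
\phi(M)-\phi_0\ge\phi(M)-\phi(M\cap M_1)\ge\rk(M+M_1)-\rk M_1 .
\end{equation}

Let $j\in J$. There is $M'\subset\Lambda_{I\cup\{j\}}$ with $\phi(M')<\phi_0-1/2$. Put $M=M'\cap\Z^I$. Then $M'\ne M$, so $M'=M\oplus\Z z$ for a vector $z$ with $z_j\ge1$. Writing $\varrho=\dist(z,\spn M)\ge z_j$, we obtain
$$
(\phi(M)-\phi_0)+\log\varrho<1/2 .
$$
Hence $z_j=1$, $\varrho<2$ and, by \eqref{near}, $M\subset M_1$.

Let $\Pi$ be the projection of $\R^I$ onto $M_1^\perp$, and $\Lambda=\Pi\Z^I$. Then $l=\rk\Lambda\ll k$ and $\det\Lambda=1/\det M_1\ge e^{-ck}$. The formula $h(\Pi m)=\sum_{i\in I}m_ia_i$ defines a homomorphism on~$\Lambda$. For $j\in I$, let $x_j$ be the projection of the $j$-th coordinate vector. For $j\in J$, let $x_j=-\Pi\big((z_i)_{i\in I}\big)$, with $z$ as above. Then
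$$
h(x_j)=a_j,\quad\|x_j\|\le2\quad(j\in I\cup J),\qquad\sum_{j\in I}x_jx_j^T=\mathrm{Id}.
$$
If $l=0$, the CGAP $\{0\}$ suffices, so let $l\ge1$.

{\it Step $3$: a bound for the determinant.} Put $b_j=1$ for $j\in I$ and $b_j=b$ for $j\in J$. Let
$$
\Sigma=\sum_{j\in I\cup J}b_jx_jx_j^T,\qquad S=\sum_{j\in J}\zeta_jx_j,\qquad\Lambda_0=\ker h .
$$
Then $\EE e^{2\pi i\langle\theta,S\rangle}=e^{-\psi(\theta)}$, where $\psi(\theta)=b\sum_{j\in J}\sin^2\pi\langle\theta,x_j\rangle$. The largest atom of $h(S)$ is at~$0$, and omitting independent summands does not decrease the largest atom. So $\PP(S\in\Lambda_0)\ge e^{-k}$.

We show that
\begin{equation}\label{atom}
\PP(S=v)\le c^{\,l}(\det\Sigma)^{-1/2},\qquad v\in\Lambda .
\end{equation}
In this calculation we omit the indices with $x_j=0$. Put $\mu_j=b_j\langle\Sigma^{-1}x_j,x_j\rangle$ and $u_j=(b_j/\mu_j)^{1/2}\Sigma^{-1/2}x_j$. The $u_j$ are unit vectors, $\sum\mu_ju_ju_j^T=\mathrm{Id}$ and $\sum\mu_j=l$. Under these conditions the Brascamp--Lieb inequality~\cite{Ball} states that, for integrable $\chi_j\ge0$,
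$$
\int\prod_j\chi_j(\langle y,u_j\rangle)^{\mu_j}\,dy\le\prod_j\Big(\int\chi_j\Big)^{\mu_j}.
$$
Let $\Theta=\mathrm{Id}+\sum_{j\in J}\mu_jx_jx_j^T$. Then $\tr\Theta\le5l$, so $\det\Theta\le5^l$. Since Gaussian characteristic functions are positive,
$$
\PP(S=v)\le(\det\Theta)^{1/2}\!\int e^{-\pi\langle\Theta\theta,\theta\rangle-\psi(\theta)}\,d\theta
\le5^{l/2}\!\int\prod_jG_j(\langle\theta,x_j\rangle)^{\mu_j}\,d\theta .
$$
Here $G_j(y)=\exp(-\pi y^2/\mu_j)$ for $j\in I$, and $G_j(y)=\exp(-\pi y^2-b\mu_j^{-1}\sin^2\pi y)$ for $j\in J$. In both cases $\int G_j\ll(\mu_j/b_j)^{1/2}$. The substitution $\theta=\Sigma^{-1/2}y$ and the Brascamp--Lieb inequality give \eqref{atom}.

Now apply $\Sigma^{-1/2}$ to $\Lambda$, to the $x_j$ and to $S$, keeping the notation. Then $\sum b_jx_jx_j^T=\mathrm{Id}$, and \eqref{atom} becomes $\PP(S=v)\le e^{ck}\det\Lambda$. Denoting the Laplacian by $\nabla^2$, we have
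$$
\EE\,\|S\|^2e^{2\pi i\langle\theta,S\rangle}=\frac{\nabla^2\psi-\|\nabla\psi\|^2}{4\pi^2}\,e^{-\psi(\theta)}\le\frac b2\sum_{j\in J}\|x_j\|^2e^{-\psi(\theta)}\le\frac l2\,e^{-\psi(\theta)} .
$$
Averaging over the characters of $\Lambda$ that are trivial on $\Lambda_0$, we get $\EE(\|S\|^2\mid S\in\Lambda_0)\le l/2$. Therefore
$$
\tfrac12e^{-k}\le\PP\big(S\in\Lambda_0\cap\sqrt l\,B\big)\le e^{ck}\det\Lambda\cdot e^{\pi l}\rho_1(\Lambda_0).
$$
By Lemma~\ref{lRM} with $s=u=1$, there is $M_2\subset\Lambda_0$ with $\det\Lambda/\det M_2\ge e^{-ck}$. We may take it primitive in $\Lambda_0$, and hence in~$\Lambda$. The map $h$ factors through $\Lambda'=\Lambda/M_2$. Let $r=\rk\Lambda'\le l$, and let $y_j$ be the image of $x_j$ in~$\Lambda'$. Then
\begin{equation}\label{model}
\det\Lambda'\ge e^{-ck},\qquad\sum_{j\in I\cup J}b_jy_jy_j^T=\mathrm{Id},\qquad\sum_{j\in I\cup J}b_j\|y_j\|^2=r .
\end{equation}
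Again, we may assume that $r\ge1$.

{\it Step $4$: the convex body.} Let $J'=\{j\in J:\|y_j\|^2\le1/(4w)\}$. By \eqref{model}, $|J\setminus J'|\le4wr/b$. Let $V$ be the convex hull of the vectors $\pm y_j$, $j\in I\cup J'$. They have norms at most $1$ and generate~$\Lambda'$. We claim that $\vol V^\circ\ge e^{-cr}$.

Let $\gamma$ be the standard Gaussian measure, which is bounded above by Lebesgue measure. By \v Sid\'ak's inequality~\cite{Sid}, the $\gamma$-measure of an intersection of symmetric slabs is at least the product of their measures. For $0<\|y\|\le1$,
$$
-\log\gamma\{\theta:|\langle\theta,y\rangle|\le1\}\ll\|y\|^2\exp\big(-1/(4\|y\|^2)\big).
$$
If $w=\log(2/b)$, this is $\ll b_j\|y_j\|^2$ for $y=y_j$, $j\in I\cup J'$, and the claim follows from \eqref{model}. If $w=k$, the slabs with $j\in J'$ contain $2\sqrt k\,B$. The intersection of the slabs with $j\in I$ has $\gamma$-measure at least $e^{-cr}$, and at least half of this measure lies in a ball of radius $c\sqrt r$ about the origin. Since $r\ll k$, a contraction by a constant factor puts this part inside~$V^\circ$. This proves the claim.

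When $\Lambda'$ is identified with $\Z^r$, the volume of $V^\circ$ is multiplied by $\det\Lambda'$. Thus $\Delta(V)\ll k$. The CGAP contains $a_j$ for all $j\in I\cup J'$, and the number of the other indices is at most $(N'+4wr)/b\ll kw/b$.
\end{proof}

\begin{corollary}\label{cH}
Let $0<b\le1$, $k\ge1$, $t\ge2$ and $H^b\{0\}\ge e^{-k}$. Then both assertions of Theorem~$\ref{tmain}$ hold for this $k$, with $b$ in place of $p$, with $\delta=0$ and with absolute constants. The generators lie in the group generated by the weights.
\end{corollary}

\begin{proof}
The second assertion follows from Lemma~\ref{llift} and Theorem~\ref{tproper}. For the first, Fourier inversion and Jensen's inequality give $H^1\{0\}\ge(H^b\{0\})^{1/b}\ge e^{-k/b}$. Lemma~\ref{llift}, applied to $H^1$, gives a CGAP with $r+\Delta(V)\ll k/b$ which misses $n'\ll k/b$ weights. Extend $h$ to $\Z^{r+n'}$ by sending the new coordinate vectors to these weights. Let $V'$ be the convex hull of $V$, the new coordinate vectors and their negatives. Its polar is $V^\circ\times[-1,1]^{n'}$, so $\Delta(V')=\Delta(V)$. It remains to apply Theorem~\ref{tproper} to~$V'$.
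\end{proof}

\begin{proof}[Proof of Theorem~$\ref{tatom}$]
Choose a linear form on $\R^d$ that is injective on the countable group generated by the weights. Applying it to the weights does not decrease $q$ and does not change $H^b\{0\}$. Choose $z>0$ with $b=p(z)\ge p/2$. Use Lemma~\ref{lred} with $d=1$ and $\tau=z\varkappa$, and let $\varkappa\to0$. By the right continuity of concentration functions, $q\ll H^b\{0\}$. Now apply Corollary~\ref{cH} to the original weights.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{tmain}$]
By Lemma~\ref{lred} and a covering of a ball by smaller balls,
$$
q_1=Q(H^p,\delta)\gg_d(\delta/\varkappa)^dq .
$$
Choose $a_j'\in\delta\Z^d$ with $|a_j-a_j'|\le\delta/2$, and let $I=\{j:a'_j\ne0\}$. We may assume that $I$ is not empty. For some coordinate, at least $|I|/d$ of the weights have this coordinate not less than $\delta/2$ in absolute value. The Kolmogorov--Rogozin inequality for compound Poisson distributions (the case $r=0$ of \cite[Theorem~1]{GZ23}) therefore gives $p\,|I|\ll_dq_1^{-2}$.

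Let the variables $\zeta_j$ correspond to $H^p$, and put $S=\sum_{j\in I}\zeta_ja_j$ and $S'=\sum_{j\in I}\zeta_ja_j'$. The vector $S$ falls in some ball of diameter $\delta$ with probability at least $q_1/2$, and
$$
\EE\|S-S'\|^2\ll_dp\,|I|\,\delta^2\ll_d\delta^2q_1^{-2}.
$$
By Chebyshev's inequality, $S'$ falls with probability at least $q_1/4$ in a ball of radius $c(d)\,\delta q_1^{-3/2}$. This ball contains $\ll_dq_1^{-3d/2}$ points of $\delta\Z^d$. The largest atom of $S'$ is at~$0$, so
$$
\PP(S'=0)\gg_dq_1^{1+3d/2}\ge e^{-c(d)k}.
$$
The distribution of $S'$ is $H^p$ for the weights $a'_1,\ldots,a'_n$. Corollary~\ref{cH}, applied to these weights, completes the proof.
\end{proof}

\begin{remark}\rm
Let $\lambda=\lambda_d(\tau/\varkappa)\le1$ be the quantity from \cite[Lemma~3]{GZ23}, for which $Q(F_a,\tau)\ll_d\lambda^{-1}Q(H^\lambda,\varkappa)$. If this inequality is used instead of Lemma~\ref{lred}, the same proof shows that $p$ may be replaced by $1$ in Theorem~\ref{tmain} whenever $\lambda\gg_d1$.
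\end{remark}

\end{document}
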